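# A DIRECT PROOF OF THE DUALIZATION THEOREM FOR SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of Rockafellar's theorem that basic subgradients of the negative of a partial conjugate yield basic subgradients of the original function. The function need only be proper and lower semicontinuous on a finite-dimensional space: convexity in the conjugated variable, assumed in the original theorem, is not used. The central step consists of two substitutions in one inequality. The companion equivalences for convex-composite functions are also reproved, under the original constraint qualification and, where the Clarke subgradients of the conjugate are compared, the original Lipschitz assumption.

**Keywords.** Subgradients, partial conjugates, nonsmooth analysis, minimizing sequences, Euler-Lagrange condition, Hamiltonian condition.

## 1. Introduction

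A necessary condition for optimality often has two versions, one for a cost function and one for the Lagrangian or Hamiltonian built from it. For smooth data, the Legendre transform carries one version into the other. For nonsmooth data, a theorem on the behavior of subgradients under partial conjugation has to do this work.

Let $f:\mathbb R^n\times\mathbb R^m\to(-\infty,\infty]$ be proper and lower semicontinuous (lsc), and put

$$g(x,y):=\sup_{w\in\mathbb R^m}\{\langle y,w\rangle-f(x,w)\}.\tag{1.1}$$

The main theorem of Rockafellar [1, Thm. 3.1] says that if $f(x,w)$ is convex in $w$, then

$$(z,-w)\in\partial(-g)(x,y)\quad\Longrightarrow\quad (z,y)\in\partial f(x,w),\quad y\in\partial_wf(x,w).\tag{1.2}$$

It includes a resulting estimate for the Clarke subgradients of $g$ at points around which $g$ is Lipschitz continuous. How much theory is needed to reach these conclusions?

The proof in [1] identifies $w$ through the existence of subgradients of the convex function $g(x,\cdot)$. It then constructs an auxiliary function with a saddle point, computes the conjugate of that function, and returns to $f$ through biconjugation and a lemma on saddle points. Later work of Rockafellar [2], Ioffe [3], and Bessis, Ledyaev and Vinter [4] addresses a different comparison, between partially convexified subgradient sets, under additional assumptions on the dependence of $f$ on $x$.

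Another route is offered by the calculus of optimal value functions, since $-g$ is such a function. The rule in [5, Thm. 10.13] requires uniform level-boundedness, and upper estimates such as [6, Thm. 3.3] start from a given minimizer. Level-boundedness can be recovered locally in the situation of (1.2). One must then localize the problem, obtain attainment and lower semicontinuity by compactness, and apply the general rule.

The proof in Section 3 needs none of these steps. We write down the inequality defining a proximal subgradient and combine it with (1.1). One substitution shows that minimizing sequences converge to $w$. A second gives the required subgradient of $f$. No lemma, convex analysis, compactness argument or calculus rule enters the proof of (1.2), and the convexity hypothesis disappears.

The principle that differentiability of an optimal value forces minimizing sequences to converge is classical. It goes back to Šmulian, and appears in Asplund and Rockafellar [7], in Ekeland and Lebourg [8], and, for proximal subgradients of infimal convolutions, in [9, Chap. 1, Sec. 5]. Our contribution is to use it in place of the duality argument in [1]. The routine passages from proximal to basic subgradients, and from basic to Clarke subgradients, follow [1].

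Section 4 reproves the other two dualization theorems of [1], which concern convex-composite functions. Section 5 records the consequence for optimal control. The main proof is independent of both.

## 2. Background on Subgradients

We use the definitions of [1]. Let $h:\mathbb R^n\to[-\infty,\infty]$ be lsc and finite at $\bar x$. A vector $z$ is a *proximal subgradient* of $h$ at $\bar x$ if, for some $r\ge0$,

$$h(x)\ge h(\bar x)+\langle z,x-\bar x\rangle-r|x-\bar x|^2\quad\text{for all $x$ near $\bar x$.}$$

The set $\partial h(\bar x)$ of *basic subgradients* consists of the limits of proximal subgradients at points $x^\nu\to\bar x$ with $h(x^\nu)\to h(\bar x)$. The set of Clarke subgradients is written $\overline\partial h(\bar x)$. Both sets are empty where $h$ is infinite.

If $h$ is not lsc, let $\bar h$ be its *lsc hull*, the largest lsc function below it. The subgradients of $h$ at $\bar x$ are those of $\bar h$ when $h(\bar x)=\bar h(\bar x)$, and otherwise there are none.

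When $h$ is Lipschitz continuous around $x$, one has

$$\overline\partial h(x)=\operatorname{con}\partial h(x)=-\overline\partial(-h)(x),\tag{2.1}$$

where "con" denotes the convex hull; see [5, Thms. 8.49 and 9.61] and [10, Prop. 2.3.1]. This is the only outside fact used in Section 3, and it is used only for the assertion about Clarke subgradients.

The rest of this section serves Section 4. For $h$ Lipschitz continuous around $x$, a vector $z$ belongs to $\overline\partial h(x)$ exactly when

$$\langle z,\xi\rangle\le h^\circ(x;\xi):=\limsup_{x'\to x,\ t\searrow0}\frac{h(x'+t\xi)-h(x')}{t}\quad\text{for all }\xi\tag{2.2}$$

[10, Sec. 2.1]. For convex $h$ finite at $x$, the set $\partial h(x)$ consists of the vectors $z$ with $h(x')\ge h(x)+\langle z,x'-x\rangle$ for all $x'$.

A vector $z$ is a *proximal normal* to a closed set $C$ at $c$ if $c$ is a nearest point of $C$ to $c+tz$ for some $t>0$. Halving $t$ makes $c$ the unique nearest point. Limits of proximal normals at points tending to $c$ form the cone $N(c|C)$ of *basic normals*. For a set that is not closed, $N(c|C)$ means $N(c|\operatorname{cl}C)$. For convex sets this is the normal cone of convex analysis.

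A vector $z$ is a *regular normal* if $\langle z,a-c\rangle\le o(|a-c|)$ for $a\in C$. Regular normals form a closed convex cone contained in $N(c|C)$. A closed set is *tangentially regular* at $c$ if and only if the two cones agree [5, Prop. 6.5, Ex. 6.18, Cor. 6.29].

Finally, if $h(x)=\bar h(x)$ is finite, then

$$\partial h(x)=\{z\mid(z,-1)\in N(x,h(x)\,|\operatorname{epi}h)\}\tag{2.3}$$

[5, Thm. 8.9], and $\overline\partial h(x)$ is obtained by replacing the cone with its closed convex hull. If in addition $\operatorname{epi}\bar h$ is tangentially regular at $(x,h(x))$, then $h$ is called *subdifferentially regular* at $x$. In that case $\partial h(x)=\overline\partial h(x)$.

## 3. The Dualization Theorem

The following statement contains all of [1, Thm. 3.1].

**Theorem 3.1.** *Let $f$ be proper and lsc on $\mathbb R^n\times\mathbb R^m$, and define $g$ by (1.1). Then*

$$(z,-w)\in\partial(-g)(x,y)\quad\Longrightarrow\quad(z,y)\in\partial f(x,w),\quad y\in\partial_wf(x,w),\tag{3.1}$$

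*and in this case $g(x,y)=\langle y,w\rangle-f(x,w)$. If $g$ is Lipschitz continuous around $(x,y)$, then*

$$\overline\partial g(x,y)\subset\operatorname{con}S(x,y),\qquad S(x,y):=\{(-z,w)\mid(z,y)\in\partial f(x,w),\ y\in\partial_wf(x,w)\}.\tag{3.2}$$

*If moreover $S(x,y)$ is convex, every $(-z,w)\in\overline\partial g(x,y)$ satisfies the right side of (3.1).*

**Proof.** Let $\varphi$ be the lsc hull of $-g$. By (1.1),

$$f(x,w)-\langle y,w\rangle\ \ge\ -g(x,y)\ \ge\ \varphi(x,y)\quad\text{for all }x,y,w.\tag{3.3}$$

Suppose first that $(\bar z,-\bar w)$ is a proximal subgradient of $\varphi$ at $(\bar x,\bar y)$, and put $\alpha=\varphi(\bar x,\bar y)$. By (3.3) there are $r,\delta>0$ such that

$$f(x,w)-\langle y,w\rangle\ \ge\ \alpha+\langle\bar z,x-\bar x\rangle-\langle\bar w,y-\bar y\rangle-r|x-\bar x|^2-r|y-\bar y|^2\tag{3.4}$$

for $|x-\bar x|<\delta$, $|y-\bar y|<\delta$ and all $w$.

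By the definitions of $\varphi$ and $g$, there are points $(x^k,y^k)\to(\bar x,\bar y)$ and $w^k$ with $f(x^k,w^k)-\langle y^k,w^k\rangle\to\alpha$. Take unit vectors $e^k$ with $\langle e^k,w^k-\bar w\rangle=|w^k-\bar w|$, and fix $t\in(0,\delta)$. Substituting $(x,y,w)=(x^k,\,y^k+te^k,\,w^k)$ in (3.4) gives

$$t\,|w^k-\bar w|\le rt^2+o(1)\quad\text{as }k\to\infty.$$

Since $t$ is arbitrarily small, $w^k\to\bar w$. Lower semicontinuity of $f$ and (3.3) now give $f(\bar x,\bar w)-\langle\bar y,\bar w\rangle=\alpha$. Substituting $y=\bar y$ in (3.4), we get

$$f(x,w)\ge f(\bar x,\bar w)+\langle\bar z,x-\bar x\rangle+\langle\bar y,w-\bar w\rangle-r|x-\bar x|^2\quad\text{for }|x-\bar x|<\delta.$$

Thus $(\bar z,\bar y)$ is a proximal subgradient of $f$ at $(\bar x,\bar w)$.

Now let $(z,-w)\in\partial(-g)(x,y)$. This vector is a limit of proximal subgradients $(z^\nu,-w^\nu)$ of $\varphi$ at points $(x^\nu,y^\nu)\to(x,y)$ with $\varphi(x^\nu,y^\nu)\to\varphi(x,y)$. By what has been shown, $(z^\nu,y^\nu)$ is a proximal subgradient of $f$ at $(x^\nu,w^\nu)$, and

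$$f(x^\nu,w^\nu)=\varphi(x^\nu,y^\nu)+\langle y^\nu,w^\nu\rangle\ \to\ \varphi(x,y)+\langle y,w\rangle.$$

The limit is at least $f(x,w)$ by lower semicontinuity, and at most $f(x,w)$ by (3.3). Hence $f(x^\nu,w^\nu)\to f(x,w)$, so $(z,y)\in\partial f(x,w)$. Equality also holds throughout (3.3) at $(x,y,w)$. Therefore $w$ minimizes $f(x,\cdot)-\langle y,\cdot\rangle$, and $y\in\partial_wf(x,w)$.

In the Lipschitz case, (2.1) and (3.1) give $\overline\partial g(x,y)=\operatorname{con}[-\partial(-g)(x,y)]\subset\operatorname{con}S(x,y)$. The last assertion follows. □

## 4. Application to Composite Functions

Equivalences become available when $f$ has the form

$$f(x,w)=f_0(F(x),w)+\langle G(x),w\rangle,\tag{4.1}$$

where $F:\mathbb R^n\to\mathbb R^d$ and $G:\mathbb R^n\to\mathbb R^m$ are $\mathcal C^1$, and $f_0$ is proper, lsc and convex. Let $g_0(u,\cdot)$ be the conjugate of $f_0(u,\cdot)$, so that $g(x,y)=g_0(F(x),y-G(x))$. Put $D=\{u\mid f_0(u,\cdot)\not\equiv\infty\}$. For every $s$, the function

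$$-g_0(\cdot,s)=\inf_w\{f_0(\cdot,w)-\langle s,w\rangle\}$$

is convex with effective domain $D$, though it may be neither lsc nor proper. The constraint qualification at a point $x$ is

$$F(x)\in D,\qquad\text{and}\qquad v\in N(F(x)|D),\ \ \nabla F(x)^*v=0\ \Longrightarrow\ v=0.\tag{Q}$$

The next two results are [1, Thms. 3.3 and 3.4].

**Theorem 4.1.** *Assume (4.1) with $G\equiv0$, and let (Q) hold at $\bar x$. Then for all $x$ in a neighborhood of $\bar x$ and all $w,y,z$,*

$$(z,y)\in\partial f(x,w)\iff z\in\partial_x(-g)(x,y),\quad w\in\partial_yg(x,y).$$

*When these conditions hold, the functions $f$, $-g(\cdot,y)$ and $g(x,\cdot)$ are subdifferentially regular at $(x,w)$, $x$ and $y$ respectively, so their basic and Clarke subgradients there coincide.*

**Theorem 4.2.** *Assume (4.1), let (Q) hold at $\bar x$, and let $g$ be Lipschitz continuous around $(\bar x,\bar y)$. Then for all $(x,y)$ near $(\bar x,\bar y)$ and all $w,z$,*

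$$(z,y)\in\partial f(x,w)\iff(-z,w)\in\overline\partial g(x,y),$$

*and these conditions imply $g(x,y)=\langle y,w\rangle-f(x,w)$.*

The Lipschitz assumption holds whenever $g_0$ is finite near $(F(\bar x),\bar y-G(\bar x))$, because a concave-convex function is locally Lipschitz continuous on an open set where it is finite [11, Thm. 35.1].

Both proofs use a chain rule whose outer function need not be lsc. In [1] such a rule is derived from a theorem of Ward and Borwein [12], with changes of coordinates and an analysis of interiors. We prove what is needed by the quadratic penalty method of McShane [13]; compare [5, Thm. 6.14]. Penalizing over polytopes removes the need for closedness.

**Lemma 4.3.** *Let $h=h_0\circ\Phi$, where $\Phi:\mathbb R^k\to\mathbb R^l$ is $\mathcal C^1$ and $h_0:\mathbb R^l\to[-\infty,\infty]$ is convex. Suppose $h(\bar a)$ is finite and no nonzero $v\in N(\Phi(\bar a)|\operatorname{dom}h_0)$ satisfies $\nabla\Phi(\bar a)^*v=0$. Then*

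$$\partial h(\bar a)=\nabla\Phi(\bar a)^*\,\partial h_0(\Phi(\bar a)).$$

*If this set is nonempty, $h$ is subdifferentially regular at $\bar a$.*

**Proof.** We begin with sets. Let $C_0$ be convex, let $\bar a\in C:=\Phi^{-1}(C_0)$, and assume the qualification with $C_0$ in place of $\operatorname{dom}h_0$. We claim that

$$N(\bar a|C)=\nabla\Phi(\bar a)^*N(\Phi(\bar a)|C_0),\tag{4.2}$$

and that all these normals are regular. If $v\in N(\Phi(\bar a)|C_0)$, then $\langle v,\Phi(a)-\Phi(\bar a)\rangle\le0$ on $\operatorname{cl}C$, so $\nabla\Phi(\bar a)^*v$ is a regular normal.

Conversely, let $z\in N(\bar a|C)$. Take $z^\nu\to z$, $c^\nu\to\bar a$ and $t^\nu>0$ such that $c^\nu$ is the unique nearest point of $\operatorname{cl}C$ to $p^\nu:=c^\nu+t^\nu z^\nu$. Put $\varepsilon^\nu=\min\{1,t^\nu\}/\nu$. By uniqueness and compactness, we can choose $b^\nu\in C$ so close to $c^\nu$ that

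$$a\in C,\quad|a-p^\nu|\le|b^\nu-p^\nu|\quad\Longrightarrow\quad|a-c^\nu|<\varepsilon^\nu.$$

Let $q_1,q_2,\dots$ be dense in $C_0$, and put $K^\nu=\operatorname{con}\{\Phi(b^\nu),q_1,\dots,q_\nu\}\subset C_0$. For $\rho>0$, minimize

$$|a-p^\nu|^2+\rho\,|\Phi(a)-u|^2\quad\text{over }(a,u)\in\mathbb R^k\times K^\nu.$$

The minimum is attained and is at most $|b^\nu-p^\nu|^2$. As $\rho\to\infty$ with $\nu$ fixed, the minimizers stay bounded. Each cluster point $(a,u)$ has $\Phi(a)=u\in K^\nu$ and $|a-p^\nu|\le|b^\nu-p^\nu|$, hence $|a-c^\nu|<\varepsilon^\nu$. For a sufficiently large $\rho$ we therefore get a minimizer $(a^\nu,u^\nu)$ with

$$|a^\nu-c^\nu|<\varepsilon^\nu,\qquad|\Phi(a^\nu)-u^\nu|<1/\nu.$$

In terms of $v^\nu:=\rho\,(\Phi(a^\nu)-u^\nu)/t^\nu$, its first-order conditions give

$$\nabla\Phi(a^\nu)^*v^\nu=z^\nu+\frac{c^\nu-a^\nu}{t^\nu}\to z,\qquad\langle v^\nu,q_i-u^\nu\rangle\le0\quad(i\le\nu).$$

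Here $a^\nu\to\bar a$ and $u^\nu\to\Phi(\bar a)$. If $|v^\nu|\to\infty$ along a subsequence, a cluster point of $v^\nu/|v^\nu|$ along it violates the qualification. So $v^\nu$ has a cluster point $v$, which lies in $N(\Phi(\bar a)|C_0)$ and satisfies $z=\nabla\Phi(\bar a)^*v$. This proves the claim.

Apply the claim to $C_0=\operatorname{epi}h_0$ and the mapping $(a,\alpha)\mapsto(\Phi(a),\alpha)$ at $(\bar a,h(\bar a))$, so that $C=\operatorname{epi}h$. The qualification holds, because a normal of the form $(v,0)$ to $\operatorname{epi}h_0$ makes $v$ normal to $\operatorname{dom}h_0$. By (2.3) and (4.2), we have $\partial h(\bar a)\subset\nabla\Phi(\bar a)^*\partial h_0(\Phi(\bar a))$.

If $v\in\partial h_0(\Phi(\bar a))$, then $h(a)\ge h(\bar a)+\langle v,\Phi(a)-\Phi(\bar a)\rangle$ for all $a$, so $h(\bar a)=\bar h(\bar a)$. The same two formulas then give $\nabla\Phi(\bar a)^*v\in\partial h(\bar a)$. Regularity of $h$ follows because all the normals in (4.2) are regular. □

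**Proof of Theorems 4.1 and 4.2.** Condition (Q) holds at every $x$ near $\bar x$ with $F(x)\in D$. Otherwise unit normals violating it at points tending to $\bar x$ would cluster at one violating it at $\bar x$. If $F(x)\notin D$, then $f(x,\cdot)\equiv\infty$ and $g(x,\cdot)\equiv-\infty$, and there is nothing to prove. We therefore fix $x$ satisfying (Q), take any $y$, and write $u=F(x)$ and $s=y-G(x)$.

The relation $(v,s)\in\partial f_0(u,w)$ says that $f_0(u,w)$ is finite and

$$-g_0(u',s)\ge f_0(u,w)-\langle s,w\rangle+\langle v,u'-u\rangle\quad\text{for all }u'.$$

Taking $u'=u$ forces $g_0(u,s)=\langle s,w\rangle-f_0(u,w)$. Since $f_0(u,\cdot)$ is proper, lsc and convex, this equality, with finite values, is equivalent to $w\in\partial_sg_0(u,s)$ [11, Thm. 23.5]. Hence

$$(v,s)\in\partial f_0(u,w)\iff v\in\partial_u(-g_0)(u,s),\quad w\in\partial_sg_0(u,s).\tag{4.3}$$

Next, write $f$ as the composite of the convex function $(u,w,\beta)\mapsto f_0(u,w)+\beta$ with the mapping $(x,w)\mapsto(F(x),w,\langle G(x),w\rangle)$. A normal to the domain of the outer function has the form $(v,\sigma,0)$. If the transposed Jacobian annihilates it, then $\sigma=0$ and $\nabla F(x)^*v=0$. In that case $v\in N(u|D)$, so $v=0$ by (Q). Lemma 4.3 thus applies at every $(x,w)$ where $f$ is finite. With (4.3), it shows that $(z,y)\in\partial f(x,w)$ if and only if

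$$w\in\partial_sg_0(u,s)\quad\text{and}\quad z=\nabla F(x)^*v+\nabla G(x)^*w\ \text{ for some }v\in\partial_u(-g_0)(u,s).\tag{4.4}$$

(Both conditions fail if $f(x,w)=\infty$.) When they hold, $f$ is subdifferentially regular at $(x,w)$ and $g(x,y)=\langle y,w\rangle-f(x,w)$.

For Theorem 4.1, we have $G\equiv0$ and $s=y$. Lemma 4.3 applied to $-g_0(\cdot,y)\circ F$ gives

$$\partial_x(-g)(x,y)=\nabla F(x)^*\partial_u(-g_0)(u,y),$$

both sides being empty if $g(x,y)$ is infinite. This turns (4.4) into the asserted equivalence. The lemma also gives the regularity of $-g(\cdot,y)$ and, with $\Phi$ the identity, that of $g(x,\cdot)$.

For Theorem 4.2, let $g$ be Lipschitz continuous around $(x,y)$. The pairs $(-z,w)$ satisfying (4.4) form a linear image of a product of convex sets. This convex set contains $S(x,y)$, so by Theorem 3.1 it contains $\overline\partial g(x,y)$.

For the opposite inclusion, assume (4.4) and fix $(\xi,\eta)$. As in [1], we vary one argument of $g_0$ at a time. The points $P_t=(x-t\xi,\ s+G(x-t\xi))$ tend to $(x,y)$ as $t\searrow0$, and the two subgradient inequalities in (4.4) give

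$$\begin{aligned}
g(P_t)&=g_0(F(x-t\xi),s)\le g_0(u,s)+t\langle v,\nabla F(x)\xi\rangle+o(t),\\
g(P_t+t(\xi,\eta))&=g_0\big(u,\ s+G(x-t\xi)-G(x)+t\eta\big)\ge g_0(u,s)+t\langle w,\eta-\nabla G(x)\xi\rangle+o(t).
\end{aligned}$$

Subtracting and dividing by $t$, we obtain $g^\circ(x,y;\xi,\eta)\ge\langle w,\eta\rangle-\langle z,\xi\rangle$. By (2.2), $(-z,w)\in\overline\partial g(x,y)$. □

## 5. Application to Optimal Control

Let $L(t,\cdot,\cdot)$ be proper and lsc on $\mathbb R^n\times\mathbb R^n$ for each $t$, and let

$$H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.$$

Subgradients below are taken with $t$ fixed. The following comparison of optimality conditions corresponds to [1, Thm. 5.1]. Its first assertion now requires no convexity in the velocity.

**Theorem 5.1.** *Let $x(\cdot)$ and $p(\cdot)$ be absolutely continuous, and suppose $H(t,\cdot,\cdot)$ is Lipschitz continuous around $(x(t),p(t))$ for almost every $t$. Then the Hamiltonian condition*

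$$(-\dot p(t),\dot x(t))\in\overline\partial H(t,x(t),p(t))\quad\text{a.e.}\tag{5.1}$$

*implies the Euler-Lagrange condition*

$$(\dot x(t),\dot p(t))\in\operatorname{con}\{(v,z)\mid(z,p(t))\in\partial L(t,x(t),v),\ p(t)\in\partial_vL(t,x(t),v)\}\quad\text{a.e.}$$

*If, for almost every $t$, the function $L(t,\cdot,\cdot)$ also has the form (4.1) with (Q) satisfied at $x(t)$, then (5.1) is equivalent to*

$$(\dot p(t),p(t))\in\partial L(t,x(t),\dot x(t)),\qquad p(t)\in\partial_vL(t,x(t),\dot x(t))\quad\text{a.e.}$$

**Proof.** For almost every $t$, apply Theorems 3.1 and 4.2 to $f=L(t,\cdot,\cdot)$ and $g=H(t,\cdot,\cdot)$. In the second assertion, the condition on $\partial_vL$ follows from the equality in Theorem 4.2. □
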